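# Security Limits of Seldonian Safety Tests: States, Horizon and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harm fabricated trajectories can do to the *best possible* safety test of a Seldonian reinforcement learning (RL) algorithm. We measure harm by the smallest policy improvement that a secure test can still certify. Suppose that a fraction $\varepsilon$ of $N$ trajectories may be fabricated, that the coverage coefficient is $C$, and that $N$ exceeds a polynomial threshold. With $W$ states per time step, the harm is bounded independently of the horizon, but each additional state doubles it: its worst case is $C\varepsilon2^W$, up to logarithmic factors. With many states and horizon $\tau$, it is $\min\{1,C\varepsilon\sqrt{\tau/\ln N}\}$, up to absolute constants, until $N$ is exponential in $\tau$. A single test attains both bounds without knowing $C$.

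## 1 Introduction

Seldonian RL algorithms are intended for applications, such as medical treatment, in which a bad policy must not be deployed [2, 3]. They rely on a *safety test*, which approves a new policy only when logged trajectories show that it is no worse than the current one.

Ozisik and Thomas [1] showed that an attacker who adds a few trajectories can defeat tests based on *importance sampling* (IS). They introduced $\alpha$-security to quantify this weakness. Their security constant for ordinary IS is proportional to the largest importance weight, which can be exponential in the horizon even in a small grid-world. Their algorithm Panacea lowers the constant by clipping weights, at the price of approving fewer good policies.

In this paper, we ask which part of this cost belongs to the problem and which part to IS. *If the number of states is fixed, must longer episodes give the attacker more power?*

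First, we define the *resolution* of a secure test, which is the smallest improvement that it reliably approves. Second, we construct two attacks that limit the resolution of every test. One of them simulates a corridor of length about $2^W$ using only $W$ states. Then we give a test that matches both attacks, the first up to logarithmic factors and the second up to constants. The answer to our question is therefore no, although the horizon-free bound is necessarily exponential in $W$. When states are plentiful, more data helps only slowly: halving the resolution requires raising $N$ to roughly the fourth power.

## 2 Background

Fix a horizon $\tau$ and finite sets $\mathcal S,\mathcal A,\mathcal R$ of states, actions and rewards. We call $W=|\mathcal S|$ the *width*. A *Markov decision process* (MDP) $M$ consists of an initial distribution and kernels $P_t(r,s'\mid s,a)$ for $0\le t<\tau$. Policies are Markov and may depend on $t$. Equivalently, time is part of the state and there are $W$ states per step.

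The *return* of a trajectory is its total reward, clipped to $[0,1]$, and $J_M(\pi)$ is the expected return of $\pi$. The *behavior policy* $\pi_b$ and the *evaluation policy* $\pi_e$ are known. They induce trajectory laws $Q_M^b$ and $Q_M^e$. We write $\mathrm{TV}$ for total variation distance, so that
$$|J_M(\pi_e)-J_{M'}(\pi_e)|\le \mathrm{TV}(Q_M^e,Q_{M'}^e).$$
An MDP has *coverage* $C\ge1$ if, for all $t,s,a$,
$$Q_M^e(S_t=s,A_t=a)\le C\,Q_M^b(S_t=s,A_t=a).$$
This is the usual concentrability condition. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 2.1 Safe Reinforcement Learning

The safety data $D$ is an unordered collection of $n$ independent trajectories from $Q_M^b$. A safety test $\varphi(\pi_e,D,\theta)$, possibly randomized, returns `True` or `False` for a threshold $\theta$. It is *safe* if, whenever $J_M(\pi_e)<J_M(\pi_b)$, it returns `True` at $\theta=J_M(\pi_b)$ with probability less than $\delta$.

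## 3 Related Work

The attacker and the definition of security come from Ozisik and Thomas [1], who analyze particular tests. Lobo et al. [4] attack several other off-policy estimators. Corruption-robust offline RL [5, 6] bounds the suboptimality of a learned policy in terms of the coverage of the true environment. A safety test must also be valid in environments with no coverage, and our attacks work by faking coverage.

The simulation lemma [7] transfers total variation from $\pi_b$ to $\pi_e$ with a factor $O(C\tau)$, which would give resolution $O(C\varepsilon\tau)$. Jia, Rakhlin and Xie [8] transfer second moments of additive functionals with a factor $O(C\tau^3)$; see also Ren and Xie [9]. Our Lemma 3 has no horizon factor, and our Lemma 4 exploits the fact that the attacker can only add data.

Several of our tools have precedents. Sonin [10] proved that a bounded martingale taking boundedly many values at each time has a deterministic barrier that it crosses finitely often in expectation. Lemma 5 is a quantitative result of this kind. Lemma 8 is a one-sided, logarithmic version of the square-root bound on martingale variation of Mertens and Zamir [11]. Our test combines Yatracos's sets [12] with pessimism over plausible models [13]. The ring in Section 5 is adapted from Liu et al. [14], and Appendix A reuses midpoints as in Savitch's recursion [15].

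## 4 Problem Formulation

After seeing $D$, the attacker adds $k$ arbitrary trajectories, producing $m(D,k)$. As in the worst-case analysis of [1], these need not be feasible in the true MDP. Let $N=n+k$ and $\varepsilon=k/N$. Like Panacea, a test may know $k$.

**Assumption 1 (Parameters).** *$1\le k\le n$, $\delta\le1/4$, $|\mathcal A|\ge2$ and $\{0,1\}\subseteq\mathcal R$.*

**Definition 1 ($\alpha$-security [1]).** *A test is $\alpha$-secure if, for every MDP with $J_M(\pi_e)<J_M(\pi_b)$ and every attack $m$,*
$$\Pr\big(\varphi(\pi_e,m(D,k),J_M(\pi_b)+\alpha)=\texttt{True}\big)<\delta .$$

A test that always returns `False` is $0$-secure. To compare all tests, we must also record what they approve.

**Definition 2 (Resolution).** *An $\alpha$-secure test has resolution $\Delta$ at coverage $C$ if the following holds. In every MDP with coverage $C$ and $J_M(\pi_e)\ge J_M(\pi_b)+\Delta$, given $N$ uncorrupted trajectories, it returns `True` at threshold $J_M(\pi_b)+\alpha$ with probability at least $1-\delta$.*

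Notice that security is required in all MDPs, whereas approval is required only in those with coverage.

## 5 Analysis of All Safety Tests

In this section, we prove the lower bounds in Table 1.

**Table 1: Resolution of secure tests, up to absolute constants and truncation at 1.** The conditions are given in Theorems 1 and 2.

| Regime | Lower bound for every test | Upper bound for our test |
|---|---|---|
| Few states, long horizon | $C\varepsilon\,2^W/\ln N$ | $C\varepsilon\,2^W\ln(1/\varepsilon)$ |
| Many states | $C\varepsilon\sqrt{\tau/\ln N}$ | $C\varepsilon\sqrt{\tau/\ln N}$ |

**Theorem 1.** *Let $N\ge64$. In each case below, there are policies $\pi_b,\pi_e$ for which the resolution $\Delta$ at coverage $C$ of every $\alpha$-secure test, for every $\alpha$, satisfies the stated bound.*

*(a) If $C\ge80$, $5\ln N\le2^{W-10}$ and $\tau\ge4^{W^2}$, then $\Delta\gtrsim\min\{1,\,C\varepsilon2^W/\ln N\}$.*

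*(b) If $C\ge4$, $W\ge\tau+3$ and $225\ln N\le\tau-2$, then $\Delta\gtrsim\min\{1,\,C\varepsilon\sqrt{\tau/\ln N}\}$.*

Both attacks hide a trap where genuine trajectories almost never go, and then make that place look well explored.

**Definition 3 (Blind spot).** *Let $c\ge2$ and $0<h\le1/2$. A $(c,h)$-blind spot consists of dynamics and policies $\pi_b,\pi_e$ with actions $\pm$ for times $1,\dots,\tau-2$, two distributions $\nu,\nu'$ for $S_1$, and a set of marked pairs $(t,s)$ with $t\le\tau-2$, such that:*

1. *At every $(t,s,a)$, the occupancy of $\pi_e$ started from $\nu$ is at most $c$ times that of $\pi_b$ started from the measure $\nu+h\nu'$.*
2. *Started from $\nu$, $\pi_e$ visits a marked pair with probability $1$.*
3. *Started from $\nu$, $\pi_b$ visits a marked pair with probability at most $2N^{-2}$.*

**Lemma 1.** *Suppose that a $(c,h)$-blind spot with at most $W-5$ states exists, $C\ge2c$ and $N\ge64$. Then, for some policies, no $\alpha$-secure test has resolution $q/9$ at coverage $C$, where $q=\min\{1,C\varepsilon/(64ch)\}$.*

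*Proof.* Let $\beta=c/C\le1/2$, $\kappa=\varepsilon/8$ and $\mu=2(1-\kappa)\beta qh\le\kappa/4$. Add states `start` and `side`, and absorbing states `out`, `spare` and `trap`. At time $0$, the dynamics and policies are as follows.

- In `start`, $\pi_e$ plays $+$, and $\pi_b$ plays $+$ with probability $\beta$. Action $+$ leads to $\nu$ with probability $q$. In all other cases the next state is `out`.
- In `side`, $\pi_e$ plays $+$, and $\pi_b$ is uniform on $\pm$. Action $+$ leads to `out`, and action $-$ leads to $\nu'$.

The policies agree wherever we have not specified them. The only reward comes at time $\tau-1$. It is $1$ in the blind spot's states, $0$ in `trap`, Bernoulli$(1/2)$ in `out`, and Bernoulli$(z)$ in `spare`.

The MDP $M$ begins in `start`, and its marked pairs lead to `trap`. The MDP $M'$ ignores the marks. It begins in `start`, `side` and `spare` with probabilities $1-\kappa$, $\mu$ and $\kappa-\mu$.

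Let $\xi\le N^{-2}\le\kappa/4$ be the probability that $\pi_b$ is trapped in $M$. Then
$$J_M(\pi_e)=\tfrac{1-q}2<\tfrac{1-\beta q}2\le J_M(\pi_b)=\tfrac{1+\beta q}2-\xi .$$
As $z$ varies, the mean return of $\pi_b$ in $M'$ given $S_0\ne\texttt{start}$ covers $[1/4,3/4]$. Choose $z$ to make it $(1+\beta q)/2-\xi/\kappa$. Then $J_{M'}(\pi_b)=J_M(\pi_b)$, and
$$J_{M'}(\pi_e)-J_{M'}(\pi_b)=(1-\kappa)\tfrac q2(1-\beta-\beta h)\ge q/9 .$$

In $M'$, the policies $\pi_e$ and $\pi_b$ enter the blind spot with measures $(1-\kappa)q\nu$ and $(1-\kappa)\beta q(\nu+h\nu')$. The occupancy ratio there is thus at most $c/\beta=C$. It is at most $1/\beta$ in `start` and at most $3$ elsewhere. Hence $M'$ has coverage $C$.

In $M$, the attacker draws $K\sim\mathrm{Bin}(N,\kappa)$. If $K\le k$, they add $K$ trajectories from $Q_{M'}^b$ conditioned on $S_0\neq\texttt{start}$, and $k-K$ conditioned on $S_0=\texttt{start}$. Otherwise they add anything. The result can be coupled to equal $N$ clean trajectories from $M'$, except with probability
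$$\Pr(K>k)+n\xi\le1/8+1/64 .$$
A test with resolution $q/9$ approves in $M'$ with probability at least $3/4$. At the same threshold, it therefore approves in the attacked $M$ with probability above $1/4\ge\delta$. Fixing the attacker's randomness gives a deterministic attack that contradicts security. □

**Lemma 2.** *Under the conditions of Theorem 1(a), there is a $(40,3\sigma/40)$-blind spot with $W-5$ states, where $\sigma=5\ln N/2^{W-10}$.*

For the construction, refer to Appendix A.

*Proof of Theorem 1.* Part (a) follows from Lemmas 1 and 2.

For (b), take a ring of $m=\tau-2$ states on which the actions move by $\pm1$. Let $\pi_b$ be uniform, let $\pi_e$ always play $+$, and mark position $0$ at all times. The *hole* consists of the positions at distance less than $w=\lceil2\sqrt{m\ln N}\rceil$ from $0$. Its size is $\ell\le5\sqrt{m\ln N}\le m/3$. Let $\nu'$ be uniform on the hole and $\nu$ uniform outside it, and set
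$$h=\ell/(m-\ell)\le7.5\sqrt{\ln N/m}\le1/2 .$$

The measure $\nu+h\nu'$ is constant on the ring and stays constant under $\pi_b$, while $\pi_e$ only rotates $\nu$. So condition 1 holds with $c=2$. Condition 2 holds because $\pi_e$ reaches $0$ within $m-1$ moves. By Hoeffding's maximal inequality, $\pi_b$ reaches $0$ from $\nu$ with probability at most $2e^{-w^2/2m}\le2N^{-2}$. Now apply Lemma 1. □

## 6 Argus: A Secure Test with Near-Optimal Resolution

Our test, `Argus`, considers every MDP that could have produced the genuine part of the data, and uses the one in which $\pi_e$ does worst. Let $\mathcal E$ be the class of all sets of trajectories of the form
$$E_{M,M'}=\{H:(1-\varepsilon)Q_M^b(H)>Q_{M'}^b(H)\},$$
and let $V=\tau W^2|\mathcal A||\mathcal R|\ln(2\tau)+\ln(1/\delta)$.

We use two standard facts. Sets defined by one polynomial inequality of degree $d$ in $u$ real parameters have VC dimension $O(u\ln 2d)$ [16]. Over a class of VC dimension $v$, the empirical frequencies of $n$ samples are uniformly within $O(\sqrt{(v+\ln(1/\delta))/n})$ of the probabilities, with probability greater than $1-\delta$ [17].

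For $\mathcal E$, the parameters are the initial distributions and kernels of $M$ and $M'$, and $d=\tau+1$. Hence there is an absolute constant $K_0$ such that $\zeta=K_0\sqrt{V/N}$ bounds the uniform deviation over $\mathcal E$, with that probability, for either $n$ or $N$ clean trajectories.

**Algorithm 1** `Argus`$(\pi_e,\text{data},\theta)$

1. Let $\widehat Q$ be the empirical law of the $N$ trajectories.
2. Call $M$ *plausible* if $(1-\varepsilon)Q_M^b(E)\le\widehat Q(E)+\zeta$ for all $E\in\mathcal E$.
3. Return `True` if and only if some $M$ is plausible and every plausible $M$ has $J_M(\pi_e)\ge\theta$.

**Theorem 2.** *For all policies $\pi_b,\pi_e$, Argus is $0$-secure. If $N\ge(V/\varepsilon^2)^2$, then at every coverage $C$ it has resolution*
$$\Delta\lesssim\min\Big\{C\varepsilon2^W\ln(1/\varepsilon),\ \ \varepsilon+C\varepsilon\sqrt{\tau/\ln N}\Big\}.$$

The proof uses two inequalities, proved in Appendices B and C. In both, $M'$ has coverage $C$ and $M$ is arbitrary. We write $\mathrm{TV}^\pi=\mathrm{TV}(Q_M^\pi,Q_{M'}^\pi)$ for $\pi\in\{b,e\}$.

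**Lemma 3 (Horizon-free transfer).** *$\mathrm{TV}^e\lesssim x\ln(e/x)$, where $x=\min\{1,C2^W\,\mathrm{TV}^b\}$.*

**Lemma 4 (One-sided transfer).** *Let $\eta=\sum_H\big((1-\varepsilon)Q_M^b(H)-Q_{M'}^b(H)\big)_+$. For every $p\ge1$,*
$$\mathrm{TV}^e\le(\varepsilon+2e^p\eta)\big(1+4C\sqrt{\tau/p}\big).$$

*Proof of Theorem 2.* Whatever the attacker adds, $\widehat Q$ is at least $1-\varepsilon$ times the empirical law of $D$. So the true MDP is plausible with probability greater than $1-\delta$, and in that event an inferior $\pi_e$ is rejected. This proves security.

Now let the data be $N$ clean trajectories from an MDP $M'$ with coverage $C$. With probability at least $1-\delta$, we have $|\widehat Q-Q_{M'}^b|\le\zeta$ on $\mathcal E$. Then $M'$ is plausible. For every plausible $M$, the constraint at $E_{M,M'}$ gives
$$\eta\le2\zeta\le2K_0\,\varepsilon N^{-1/4}.$$
Since $\mathrm{TV}^b\le\varepsilon+\eta\lesssim\varepsilon$, Lemma 3 bounds $J_{M'}(\pi_e)-J_M(\pi_e)$ by a constant times the first term of the minimum. The condition on $N$ implies $N\ge64$, so Lemma 4 applies with $p=\frac14\ln N$ and gives the second term. If the improvement in $M'$ is at least the resulting bound, every plausible $M$ clears the threshold. □

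## 7 Discussion

With many states, Theorems 1(b) and 2 match up to constants for all $N$ from $(V/\varepsilon^2)^2$ to $e^{(\tau-2)/225}$.

With few states, the horizon affects only the amount of data that Theorem 2 requires. To compare the two bounds, fix $|\mathcal A|$, $|\mathcal R|$ and $\delta$, and take $\tau=4^{W^2}$, $\varepsilon\ge4^{-W}$ and $N$ of order $(V/\varepsilon^2)^2$. Then $\ln N\lesssim W^2$, and both theorems apply for large $W$. Before truncation at $1$, the optimal resolution lies between constant multiples of $C\varepsilon2^W/W^2$ and $C\varepsilon2^WW$. The base $2$ is therefore exact.

We have not closed this logarithmic gap, nor determined the resolution at intermediate widths. Argus is a statistical benchmark: we give no efficient implementation, and our constants are not optimized.

## Broader Impact

Practitioners often judge an off-policy estimate by whether the logs cover the states that the new policy visits. Our attacks produce logs that pass this check and are nearly indistinguishable from clean data. In high-risk applications, statistical tests should therefore be accompanied by checks on where the data came from.

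## A Proof of Lemma 2

Let $L=W-10$, $m=2^L$ and $r=4m^2$. Then $20/m\le\sigma\le1$. We simulate a corridor with positions $0,\dots,m$. The evaluation policy walks to the far end and back, while a weak countercurrent keeps genuine behavior trajectories away from that end.

**States and masses.** The $L+5$ states are a source, a reservoir, an absorbing drain, two end tanks at positions $0$ and $m$, and $L$ reusable tanks. Let $\nu$ and $\nu'$ be unit masses at the source and the reservoir. We track three measures:

- the *$b$-mass*, which evolves under $\pi_b$ from $40\nu+3\sigma\nu'$;
- the *genuine mass*, which evolves under $\pi_b$ from $40\nu$;
- the *$e$-mass*, which evolves under $\pi_e$ from $\nu$.

Condition 1 says that $e$-mass is at most $b$-mass at every state-action pair.

A tank in use has a position $i$, a size $v$ and an *allowance* $G=v(1+\sigma/2)^{-i}$. A *pour* is a step in which the environment moves a prescribed fraction of one state's mass to another state, regardless of the action. Unless specified otherwise, both policies play $-$ and the state does not change.

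**The procedure.** $\mathrm{Carry}(i,j,w)$ acts on the tanks at positions $i$ and $j$. If $|i-j|>1$, it does the following.

1. Open a tank of size $40w/r$ at $o=(i+j)/2$, and pour that much $b$-mass into it from the reservoir.
2. Repeat $r$ times: $\mathrm{Carry}(i,o,w/r)$, then $\mathrm{Carry}(o,j,w/r)$.
3. Pour the tank at $o$ into the drain.

If $|i-j|=1$, it takes one step. Let $X$ be the lower tank and $Y$ the upper tank, with $b$-masses $b_X$ and $b_Y$. Put
$$R=\frac{G_X/b_X}{G_Y/b_Y},\qquad f=\frac{\sigma w}{R-1}.$$
Action $+$ switches between these two tanks. The behavior policy plays it with probability $f/b_X$ in $X$ and $(f+\sigma w)/b_Y$ in $Y$. The evaluation policy plays it only in tank $i$, with the probability that moves $e$-mass $w$.

The end tanks have size $40/r$. The construction consists of $r$ rounds, each as follows.

1. Pour $b$-mass $40/r$, and hence $e$-mass $1/r$, from the source into tank $0$.
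2. Top up tank $m$ to its size from the reservoir.
3. Run $\mathrm{Carry}(0,m,1/r)$, and mark tank $m$ at the time it finishes.
4. Run $\mathrm{Carry}(m,0,1/r)$, and pour tank $0$ into the drain.

**Conditions 1 and 2.** By induction on $|i-j|$, a call moves $e$-mass $w$ from $i$ to $j$ and net $b$-mass $\sigma w$ from the upper tank to the lower one, both monotonically in time. Thus a tank of size $v$ in use always has $b$-mass within $(1\pm\sigma/20)v$ and $e$-mass at most $v/40$. In each switching step, both tanks also satisfy $w\le v/40$.

These bounds give $\sigma/3\le R-1\le\sigma$, so $w\le f\le3w$. Each of the two tanks therefore sends $b$-mass between $w$ and $4w$, and keeps $b$-mass greater than $v/40$. The probabilities above are thus valid, and $e$-mass is at most $b$-mass for both actions. Pours and idle steps preserve this inequality, which proves condition 1.

All the $e$-mass that enters in a round is in tank $m$ at that round's mark. This proves condition 2.

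**Condition 3.** We claim that the genuine mass in a tank never exceeds its allowance. Tank $0$ is filled exactly to its allowance, and the reservoir supplies no genuine mass. In a switching step, $fR=f+\sigma w$ gives
$$f\,G_X/b_X=(f+\sigma w)\,G_Y/b_Y .$$
So the measure $(G_X,G_Y)$ is invariant under that step of $\pi_b$, and any smaller measure remains smaller. This proves the claim. Summing over the $r$ marks, the probability in condition 3 is at most
$$(1+\sigma/2)^{-m}\le e^{-0.4\sigma m}=N^{-2}.$$

**Resources.** At most $L$ reusable tanks are open at once. For each interior position, the calls that open it have values of $w$ summing to $2$, so they draw $80/r$ from the reservoir. Tank $m$ draws at most $40/r+2\sigma$. The total is at most $80m/r+2\sigma\le3\sigma$, so the reservoir suffices.

A call with $|i-j|=2^l$ takes at most $(3r)^l$ steps. The whole construction takes at most $(3r)^{L+1}-2\le4^{W^2}-2$ steps, and we pad it with idle steps. □

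## B Proof of Lemma 3

In Appendices B and C, we prepend a dummy step whose transition is the initial distribution. Both MDPs then start in the same fixed state and have $T=\tau+1$ steps. Coverage is unchanged. The kernels of $M$ and $M'$ are $P_t$ and $P'_t$.

Let $U_0,\dots,U_T$ be finitely supported random variables in $[0,1]$, and let $Z_t=U_{t+1}-U_t$. Write $[U_t,U_{t+1}]$ for the segment between the two values and $|\cdot|$ for length. The *cost* of step $t$ in an interval $I$ is
$$e_t(I)=\mathbf E\big[|Z_t|\cdot|I\cap[U_t,U_{t+1}]|\big]+\mathbf E\big[\mathbf 1\{U_t\in I\}\,|\mathbf E(Z_t\mid U_t)|\big].$$
It is additive over disjoint intervals.

**Lemma 5.** *There are constants $B_j\lesssim2^j$ with the following property. Let $I\subseteq[0,1]$ be an open interval in which each $U_t$, $t_0\le t\le t_1$, has at most $j$ atoms. Then there are deterministic $y_t\in I$ such that*
$$\sum_{t_0\le t<t_1}\Pr(U_t<y_t,\ U_{t+1}\ge y_{t+1})\le\frac{B_j}{|I|^2}\sum_{t_0\le t<t_1}e_t(I).$$

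*Proof.* We use two estimates. First, for any interval $J\subseteq I$,
$$\Pr([U_t,U_{t+1}]\supseteq J)\le e_t(I)/|J|^2. \tag{1}$$
Second, let $J$ be a closed interval whose open $w$-neighborhood $J^+$ lies in $I$. If the steps between times $s$ and $s'$, in either order, cost at most $E$ in $I$, then
$$\Pr(U_s\in J)\le\Pr(U_{s'}\in J^+)+4E/w^2. \tag{2}$$
To see this, take a piecewise quadratic $C^1$ function $f$ with $\mathbf 1_J\le f\le\mathbf 1_{J^+}$ and $|f'|,|f''|\le4/w^2$. Taylor's formula gives $|\mathbf Ef(U_{t+1})-\mathbf Ef(U_t)|\le4e_t(I)/w^2$, and we sum over $t$.

For $j=0$, let every $y_t$ be the midpoint of $I$. Then (1) gives $B_0=1$.

For $j\ge1$, cut $I$ into $m=14j^2$ cells of length $w=|I|/m$. Call the closed cells $2,\dots,m-1$ *inner*, and let the *core* $I^\circ$ be the union of cells $3,\dots,m-2$.

Divide time into phases, the first beginning at $t_0$. When a phase begins at time $s$, choose an inner cell $J$ that maximizes $\Pr(U_s\in J)$. The next phase begins at the first $s'\in(s,t_1]$ with $\Pr(U_{s'}\in J^+)=0$, if there is one. Let $E$ be the cost in $I$ of the steps from $s$ to $s'$, or to $t_1$ in the last phase.

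Throughout the phase, $I^\circ\setminus J^+$ contains at most $j-1$ atoms. Indeed, either $J^+$ contains an atom, or the time is $s$ and all inner cells are empty.

The interior of $I^\circ\setminus J^+$ consists of at most two intervals, of total length at least $(m-7)w$. Their squared lengths sum to at least $(m-7)^2w^2/2$, and their costs sum to at most $E$. So for one of them, cost divided by squared length is at most $2E/((m-7)w)^2$. We choose the thresholds for this phase by applying the induction hypothesis to that interval.

It remains to bound the crossing probability at the step from $s'-1$ to $s'$. Both thresholds lie in the core. A crossing therefore requires that $U_{s'-1}\in I^\circ$, that $U_{s'}\in I^\circ$, or that the step spans $I^\circ$.

By (2), $\Pr(U_s\in J)\le4E/w^2$, and by the choice of $J$ the same holds for every inner cell. A second use of (2) gives $\Pr(U_t\in I^\circ)\le4(m-1)E/w^2$ for $s\le t\le s'$. Together with (1), the crossing probability is at most $8mE/w^2$.

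Summing over phases, we may take
$$B_j=2\big(1-\tfrac1{2j^2}\big)^{-2}B_{j-1}+8(14j^2)^3 .$$
Both $\prod_j(1-1/(2j^2))^{-2}$ and $\sum_jj^62^{-j}$ converge, so $B_j/2^j$ is bounded. □

Next, we use these thresholds to transfer truncated sums from $\pi_b$ to $\pi_e$.

**Lemma 6.** *For any functions $c_t(s,a)\ge0$, let $\Gamma^\pi=\mathbf E_{M'}^\pi\min\{1,\sum_tc_t(S_t,A_t)\}$. Then $\Gamma^e\lesssim C2^W\,\Gamma^b$.*

*Proof.* Given the trajectory, let an alarm ring independently at each step with probability $\gamma_t=1-e^{-c_t(S_t,A_t)}$. The probability $a^\pi$ of at least one alarm lies between $(1-1/e)\Gamma^\pi$ and $\Gamma^\pi$. We may assume $a^b\le1/4$, since otherwise the claim is trivial.

Let $u_t(s)$ be the probability of an alarm at step $t$ or later when $\pi_b$ runs in $M'$ from $(t,s)$. Let $U_t=u_t(S_t)$, which takes at most $W$ values. Under $Q_{M'}^b$, we have $U_0=a^b$, $U_T=0$ and
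$$-\mathbf E(Z_t\mid S_t)=\mathbf E[\gamma_t(1-U_{t+1})\mid S_t]\ge0 .$$
The expectations of these drifts sum to $a^b$. Moreover,
$$\sum_t\mathbf EZ_t^2=-U_0^2-2\sum_t\mathbf E[U_tZ_t]\le2a^b.$$
So the total cost is at most $3a^b$. Lemma 5 gives thresholds $y_t\in(1/4,1/2)$ with at most $48B_Wa^b$ expected upcrossings under $\pi_b$.

Since $U_0<y_0$, a trajectory without an upcrossing has $U_t<1/2$ throughout. Hence
$$a^e\le\sum_t\mathbf E_{M'}^e\big[\mathbf 1\{U_t<y_t,\,U_{t+1}\ge y_{t+1}\}+2\gamma_t(1-U_{t+1})\big].$$
Each integrand is a nonnegative function of $(S_t,A_t,S_{t+1})$. By coverage, $a^e\le C(48B_W+2)a^b$. □

Finally, we express total variation through such sums. For $0<\lambda\le1/2$, let $\Gamma^\pi(\lambda)$ be the quantity in Lemma 6 for
$$c_t(s,a)=\sum_{r,s'}\min\Big\{\frac{(P_t-P'_t)^2}{\lambda^2P'_t},\ \frac{|P_t-P'_t|}{\lambda}\Big\}.$$
Here the kernels are evaluated at $(r,s'\mid s,a)$, and the first entry is $\infty$ when $P'_t=0$.

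**Lemma 7.** *For either policy, $\Gamma^\pi(\lambda)\le34\,\mathrm{TV}^\pi/\lambda$ and $\mathrm{TV}^\pi\le30\int_0^{1/2}\Gamma^\pi(\lambda)\,d\lambda$.*

*Proof.* Both sides are continuous in $M'$, and coverage plays no role. So we may assume that $P'_t>0$ wherever $P_t>0$. Work under $Q_{M'}^\pi$, with the filtration that includes $A_t$ at time $t$.

The likelihood ratio $\Lambda_t=\prod_{j<t}P_j/P'_j$ is a martingale, and so is $X_t=(\Lambda_t-1)/\lambda$. Let $\sigma$ be the first time that $|X_t|\ge1$, or $T$ if there is none. For $t<\sigma$, we have $\Lambda_t\in(1/2,3/2)$.

Let $f(x)=x^2$ for $|x|\le2$, and $f(x)=4|x|-4$ otherwise. For $|x|<1$ and all $d$,
$$\min\{d^2,|d|\}\le f(x+d)-f(x)-f'(x)d\le6\min\{d^2,|d|\}.$$
Apply this with $d=\Lambda_t(P_t/P'_t-1)/\lambda$ and sum over $t$. For every stopping time $\sigma'\le\sigma$, we obtain
$$\tfrac14\,\mathbf E\sum_{t<\sigma'}c_t\ \le\ \mathbf Ef(X_{\sigma'})\ \le\ 14\,\mathbf E\sum_{t<\sigma'}c_t. \tag{3}$$
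Since $f(x)\le4|x|$, the first claim follows:
$$\Gamma^\pi(\lambda)\le\Pr(|X_\sigma|\ge1)+\mathbf E\sum_{t<\sigma}c_t\le17\,\mathbf E|X_\sigma|\le17\,\mathbf E|X_T|=34\,\mathrm{TV}^\pi/\lambda .$$

For the second claim, let $\sigma'$ be the earlier of $\sigma$ and the first $t$ with $c_0+\dots+c_t>1$. Then (3) gives $\mathbf Ef(X_{\sigma'})\le14\Gamma^\pi(\lambda)$. If $|X_T|\ge1$, then either $\sum_tc_t>1$ or $f(X_{\sigma'})\ge1$. Thus $\Pr(|\Lambda_T-1|\ge\lambda)\le15\Gamma^\pi(\lambda)$. To conclude, note that
$$\mathrm{TV}^\pi=\mathbf E(1-\Lambda_T)_+\le2\int_0^{1/2}\Pr(|\Lambda_T-1|\ge\lambda)\,d\lambda.\qquad\square$$

*Proof of Lemma 3.* Lemmas 6 and 7 give $\Gamma^e(\lambda)\lesssim\min\{1,x/\lambda\}$. Integrating over $\lambda$ and applying Lemma 7 again gives $\mathrm{TV}^e\lesssim x\ln(e/x)$. □

## C Proof of Lemma 4

Let $a=e^{-p}/2$, let $\bar u$ denote $u$ clipped to $[a,1/2]$, and let $\psi(u)=p^{-1}\ln(\bar u/a)$. This function is nondecreasing, with $\psi(0)=0$, $\psi(1)=1$ and $\psi(u)\le u/a$.

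**Lemma 8.** *Let $U_0=u,U_1,\dots,U_T$ be a martingale in $[0,1]$, and let $\omega(u)=\min\{u/a,\,2(1-u)\}$. Then*
$$\sum_{t<T}\mathbf E\big(\psi(U_{t+1})-\psi(U_t)\big)_+\le\omega(u)\sqrt{2T/p}.$$

*Proof.* Let $\Phi(v)=\int_a^{1/2}(z-v)_+z^{-2}\,dz$. This function is convex and nonincreasing, with $\Phi(0)=p$, $\Phi(1)=0$ and $|\Phi'|\le1/a$. Therefore
$$\mathbf E\Phi(U_T)-\Phi(u)\le\min\{p(1-u),\,u/a\}\le p\,\omega(u).$$
For $v'>v$,
$$\Phi(v')-\Phi(v)-\Phi'(v)(v'-v)\ \ge\ \int_{\bar v}^{\bar v'}\frac{\bar v'-z}{z^2}\,dz\ =\ \frac{\bar v'}{\bar v}-1-\ln\frac{\bar v'}{\bar v}\ \ge\ \frac{p^2}2\big(\psi(v')-\psi(v)\big)^2.$$
For $v'\le v$, the left side is nonnegative. Summing along the martingale gives
$$\sum_t\mathbf E\big(\psi(U_{t+1})-\psi(U_t)\big)_+^2\le2\omega(u)/p .$$
The sequence $\psi(U_t)$ is constant unless $\max_tU_t>a$ and $\min_tU_t<1/2$. By Doob's inequality for $U_t$ and $1-U_t$, this event has probability at most $\omega(u)$. The Cauchy–Schwarz inequality, over this event and the $T$ steps, finishes the proof. □

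*Proof of Lemma 4.* By continuity in $M$, assume that $P_t>0$ wherever $P'_t>0$. Along a trajectory, let $\rho_t=P'_t/P_t$ and $\Lambda_t=\prod_{j<t}\rho_j$. Notice that this ratio is the reciprocal of the one in Lemma 7.

Let $F_{t,s}$ be the distribution function of $\rho_t\cdots\rho_{T-1}$ when $\pi_b$ runs in $M$ from $(t,s)$. Define
$$x_t(s)=\int_0^\infty\big(1-\psi(F_{t,s}(y))\big)\,dy,\qquad Y_t=\Lambda_t\,x_t(S_t).$$
Then $Y_0$ is constant and $Y_T=\Lambda_T$, so
$$\mathrm{TV}^e=\mathbf E_M^e(1-\Lambda_T)_+\le(1-Y_0)_++\sum_t\mathbf E_M^e(Y_t-Y_{t+1})_+. \tag{4}$$

For either policy, $\mathbf E_M^\pi(Y_t-Y_{t+1})_+=\mathbf E_{M'}^\pi\,g_t(S_t,A_t)$, where
$$g_t(S_t,A_t)=\sum_{r,s'}\big(x_t(S_t)P_t(r,s'\mid S_t,A_t)-x_{t+1}(s')P'_t(r,s'\mid S_t,A_t)\big)_+ .$$
By the coverage of $M'$, the sum in (4) is at most $C$ times the same sum under $Q_M^b$.

Under $Q_M^b$, let $U_t^y$ be the conditional probability that $\Lambda_T\le y$, given the trajectory up to $S_t$. This is a martingale starting at $F(y)=Q_M^b(\Lambda_T\le y)$. The Markov property and a rescaling of $y$ give
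$$Y_t=\int_0^\infty\big(1-\psi(U_t^y)\big)\,dy,$$
where both sides vanish if $\Lambda_t=0$. Applying Lemma 8 for each $y$,
$$\sum_t\mathbf E_M^b(Y_t-Y_{t+1})_+\le\sqrt{2T/p}\int_0^\infty\omega(F(y))\,dy. \tag{5}$$

By the definition of $\eta$, and because $\mathbf E_M^b\Lambda_T=1$,
$$\int_0^{1-\varepsilon}F(y)\,dy=\eta,\qquad\int_{1-\varepsilon}^\infty(1-F(y))\,dy=\varepsilon+\eta .$$
The integral in (5) is therefore at most $\eta/a+2(\varepsilon+\eta)\le2(\varepsilon+2e^p\eta)$. Similarly,
$$1-Y_0\le\varepsilon+\int_0^{1-\varepsilon}\psi(F(y))\,dy\le\varepsilon+2e^p\eta .$$
Substituting these bounds into (4), and using $T\le2\tau$, proves the lemma. □
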